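\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}\newcommand{\bE}{\bm{E}}\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}\newcommand{\bM}{\bm{M}}\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}\newcommand{\bR}{\bm{R}}\newcommand{\bS}{\bm{S}}
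\newcommand{\bT}{\bm{T}}\newcommand{\bU}{\bm{U}}\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}\newcommand{\bX}{\bm{X}}\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}\newcommand{\bb}{\bm{b}}\newcommand{\y}{\bm{y}}
\newcommand{\one}{\bm{1}}\newcommand{\bPi}{\bm{\Pi}}\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\bGa}{\bm{\Gamma}}\newcommand{\bOm}{\bm{\Omega}}\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bPhi}{\bm{\Phi}}\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bDe}{\bm{\Delta}}\newcommand{\bLa}{\bm{\Lambda}}
\newcommand{\lW}{\lambda_{\bm{W}}}\newcommand{\lH}{\lambda_{\bm{H}}}
\newcommand{\lb}{\lambda_{\bm{b}}}
\newcommand{\tO}{\widetilde{O}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}\newcommand{\R}{\mathbb{R}}

\title{Collapse Time of Unconstrained Feature Models with $d=K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
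The unconstrained feature models with cross-entropy loss and with mean squared error loss are strict saddle functions when the feature dimension $d$ equals the number of classes $K$. We determine how long gradient descent with small steps and small Gaussian initialization needs to reach neural collapse in these models, as $K\to\infty$. For cross-entropy with $d=K$ and weight decay $\lW$, we prove matching lower and upper bounds $(1+o(1))K/\lW$ on the training time, with Gumbel fluctuations. The squared loss needs only time of order $(\log K)/\lW$. Enlarging $d$ by any fixed percentage shortens the cross-entropy time by a factor of order at least $\log K$, so in this regime the choice $d=K$ increases the total computation. The proof gives an explicit asymptotic formula for the singular values of the classifier along the trajectory.
\end{abstract}

\section{Introduction}
A balanced training set has $K$ classes of $n$ samples each, $N=nK$ in all. The unconstrained feature model optimizes freely over a classifier $\bW\in\R^{K\times d}$, a bias $\bb\in\R^K$, and features $\bm{h}_{k,j}\in\R^d$, which form the columns of $\bH\in\R^{d\times N}$. We write $\y_k$ for the $k$-th standard basis vector of $\R^K$, and $\bY\in\R^{K\times N}$ for the matrix whose column $(k,j)$ is $\y_k$. The cross-entropy model minimizes
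\begin{equation}\label{ce}
f^{C}=-\frac1N\sum_{k=1}^K\sum_{j=1}^n\log\softmax(\bW\bm{h}_{k,j}+\bb)_k
+\frac{\lW}{2}\|\bW\|_F^2+\frac{\lH}{2}\|\bH\|_F^2+\frac{\lb}{2}\|\bb\|^2,
\end{equation}
and the mean squared error model minimizes
\begin{equation}\label{mse}
f^{M}=\frac1{2N}\|\bW\bH+\bb\one_N^\top-\bY\|_F^2
+\frac{\lW}{2}\|\bW\|_F^2+\frac{\lH}{2}\|\bH\|_F^2+\frac{\lb}{2}\|\bb\|^2 .
\end{equation}
In both models every critical point is a global minimizer or has a direction of negative curvature. This was shown for $d>K$ in \cite{zhu,zhou}, and for $d=K$ by Gu and Shen \cite{gushen}. Two practical conclusions are drawn in \cite{gushen}: that randomly initialized gradient descent finds a global minimizer efficiently, and that lowering $d$ to $K$ saves computation. Negative curvature guarantees that saddles are almost surely avoided \cite{lee}, but the escape can take exponential time \cite{du}. We determine how far the two conclusions hold by computing the training time in the following regime.

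\begin{assumption}\label{ass}
The numbers $n\ge1$, $\lambda\in(0,1)$ and $a\ge6$ are fixed, and $K\to\infty$.
\begin{enumerate}
\item The penalties are $\lW=\lH=\lambda/(K\sqrt n)$ and $0<\lb\le1$.
\item The entries of $\bW(0)$ and $\bH(0)$ are independent $\mathcal N(0,\sigma^2/d)$ with $\sigma=K^{-a}$, and $\bb(0)=\bm0$.
\item The trajectory $(\bW(t),\bH(t),\bb(t))$ is either gradient flow, or gradient descent with step size $\eta\le K^{-8}$. In the second case the $j$-th iterate is placed at time $j\eta$, and we interpolate linearly.
\end{enumerate}
\end{assumption}

The range $\lambda<1$ is the one in which the optimal classifier $\bW^\star$ is nonzero. Its rows form a Simplex Equiangular Tight Frame (ETF) for \eqref{ce} \cite{zhu}, and also for \eqref{mse} if $\lb\le\lambda/(1-\lambda)$ \cite{zhou}. The first-order conditions fix the scale. With $\bPi=\bI_K-\frac1K\one_K\one_K^\top$ and $z=\log\bigl(1+K\frac{1-\lambda}{\lambda}\bigr)$, they give
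\[
\bW^\star\bW^{\star\top}=\sqrt n\,z\,\bPi\quad\text{for \eqref{ce}},\qquad
\bW^\star\bW^{\star\top}=\sqrt n\,(1-\lambda)\,\bPi\quad\text{for \eqref{mse}}.
\]
For fixed $\eps\in(0,1)$ we define the \emph{collapse time}, using the spectral norm, by
\[
T_\eps=\inf\bigl\{t:\ \|\bW(t)\bW(t)^\top-\bW^\star\bW^{\star\top}\|\le\eps\|\bW^\star\|^2\bigr\}.
\]
Put $p=K-1$, and let $c_1\ge\dots\ge c_p$ be the nonzero eigenvalues of the Wishart matrix
\[
\bC_0=\frac1{2\sigma^2}\,\bPi\bigl(\bW(0)+n^{-1/2}\bY\bH(0)^\top\bigr)\bigl(\bW(0)+n^{-1/2}\bY\bH(0)^\top\bigr)^\top\bPi .
\]
For $g\ge0$ let
\[
\cI(g)=\frac1p\sum_{i=1}^p\log(1+gc_i),\qquad \psi_i(g)=\frac{c_i}{(1+gc_i)\,\cI'(g)} .
\]

\begin{theorem}\label{thmce}
Consider \eqref{ce} under Assumption \ref{ass}, with $d\ge K-1$. With probability tending to one, every limit point of the trajectory is a global minimizer, and the singular values of the classifier satisfy
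\begin{equation}\label{formula}
s_i(\bW(t))^2=\bigl(1+O(K^{-1/5})\bigr)\sqrt n\,z\,\psi_i(\gamma(t)),\qquad
\text{where }\ \cI(\gamma(t))=\frac{2z\lW t}{K},
\end{equation}
uniformly in $i\le p$ and $t\ge(\log K)^2/\lW$. The collapse time behaves as follows.
\begin{enumerate}
\item If $d=K$, then $\lW T_\eps/K\to1$ in probability. More precisely, for every $s\in\R$,
\[
\mathbb P\left(\frac{2z\lW}{K}\,T_\eps\le\log\frac{(1-\eps)K^2}{2e\,\eps}+s\right)\longrightarrow\exp(-e^{-s}).
\]
\item If $d-K=K^{\alpha+o(1)}$ with $0<\alpha<1$, then $\lW T_\eps/K\to1-\alpha$ in probability.
\item If $\liminf d/K>1$, then $\lW T_\eps=O(K/\log K)$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thmmse}
Consider \eqref{mse} under Assumption \ref{ass}, with $d=K$ and $\lb\le\lambda/(1-\lambda)$. Then
\[
\frac{\lW T_\eps}{\log K}\longrightarrow\frac{(a+1)\lambda}{1-\lambda}\quad\text{in probability.}
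\]
\end{theorem}

Theorem \ref{thmce} is the main result. It confirms the first conclusion of \cite{gushen} in this regime, since $O(K^2/\eta)$ iterations suffice. Its lower bound sets two limits that the landscape does not reveal. First, at $d=K$ cross-entropy is slower than the squared loss by a factor of order $K/\log K$. Second, one iteration costs an amount proportional to $d$. For a given step size, the total work at $d=K$ therefore exceeds that at $d=\lceil1.01K\rceil$ by a factor of order at least $\log K$. The reason is that a nearly square random matrix has $c_p\approx K^{-2}$, and cross-entropy repairs this deficient direction only at the rate $2z\lW/K$. We have not optimized the exponents in Assumption \ref{ass}, and we make no claim about initializations of ordinary size or about large steps.

Neural collapse was discovered in \cite{papyan}. Its dynamics under the squared loss were studied in \cite{mixon,han}. Theorem \ref{thmmse}, which we include for comparison, follows easily from the invariant subspace of \cite{mixon} and the logistic solutions of \cite{saxe}. For cross-entropy, the limiting directions of the unregularized flow are analyzed in \cite{ji}, and linear convergence near the minimizers is proved in \cite{wang}. The global rates for two-layer linear networks in \cite{zhangpeyre} use conservation laws, which weight decay breaks. The closest work is that of Garrod, Keating and Thrampoulidis \cite{garrod}; see also \cite{garrod2} for deeper models. They prove convergence to neural collapse, also with weight decay, from Hadamard initializations, for which the singular vectors do not move. To our knowledge, no polynomial bound on the collapse time of \eqref{ce} from Gaussian initialization was known at $d=K$.

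Our proof shows that the normalized classifier approximately follows the gradient flow of the frame potential of Benedetto and Fickus \cite{bf}. We solve the resulting Riccati equation by inversion, a classical device for Oja's flow \cite{yan}. The main work is to control all errors relative to each singular value, including the smallest one.

\section{Notation}
Matrices and vectors are written in boldface, and $\one=\one_K$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $s_1\ge s_2\ge\cdots$ are singular values, and $\odot$ is the entrywise product. For a $K\times K$ matrix $\bM$, we let $\Diag(\bM)$ be its diagonal part and put
\[
\widehat{\bM}=\begin{pmatrix}\bm0&\bM\\ \bM^\top&\bm0\end{pmatrix},\qquad
\|\bM\|_\diamond=\|\bM\|+K^{-1/4}\|\bM\|_F .
\]
Then $\|\bA\bM\bB\|_\diamond\le\|\bA\|\|\bM\|_\diamond\|\bB\|$ and $\|\Diag(\bM)\|_\diamond\le\|\bM\|_\diamond\le2K^{1/4}\|\bM\|$. If $|M_{ik}|\le B_{ik}$ for all $i,k$, then $\|\bM\|_\diamond\le\|\bB\|_\diamond$. The Schur test bounds $\|\bM\|$ by the largest absolute row or column sum. A matrix with $\bM=\bPi\bM\bPi$ is regarded as an operator on $\one^\perp$, and its inverse and determinant are taken there.

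Throughout, $K$ is large. Constants in $O(\cdot)$ depend only on the fixed parameters. The notations $u=\tO(v)$ and $\|u\|\lesssim v$ allow an extra factor $(\log K)^{O(1)}$. All estimates are uniform in time, and differential relations hold almost everywhere.

\section{Proof of Theorem \ref{thmce}}
From now on we measure time in units of $K\sqrt n$. Thus $\lW t$ becomes $\lambda t$, and the step size becomes $\eta'\le K^{-9}$. Let $\mathsf s$ be the columnwise softmax for \eqref{ce} and the identity map for \eqref{mse}. Both maps are $1$-Lipschitz in the Frobenius norm. With $\bP=\mathsf s(\bW\bH+\bb\one_N^\top)$ and $\beta=K\sqrt n\,\lb$, gradient flow reads
\begin{equation}\label{flow}
\dot\bW=\frac{(\bY-\bP)\bH^\top}{\sqrt n}-\lambda\bW,\qquad
\dot\bH=\frac{\bW^\top(\bY-\bP)}{\sqrt n}-\lambda\bH,\qquad
\dot\bb=\frac{(\bY-\bP)\one_N}{\sqrt n}-\beta\bb .
\end{equation}
We introduce the scaled class means $\bU$, the within-class deviations $\bH_w$, and
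\begin{gather*}
\bU=\frac{\bY\bH^\top}{\sqrt n},\qquad \bH_w=\bH-\frac{\bU^\top\bY}{\sqrt n},\qquad
\bZ=\frac{\bW\bU^\top}{\sqrt n},\qquad \bE=\bI-\mathsf s(\bZ+\bb\one^\top),\\
\bTh=\begin{pmatrix}\bW\\ \bU\end{pmatrix},\qquad
\bV=\frac1{\sqrt2}\begin{pmatrix}\bPi\\ \bPi\end{pmatrix},\qquad
\bS=\bV^\top\bTh,\qquad \bD=\bTh-\bV\bS,\qquad \bX=\frac{\bS\bS^\top}{2\sqrt n}.
\end{gather*}
The matrix $\widehat\bPi$ is the identity on the range of $\bV$ and is negative semidefinite on its orthogonal complement. Also $\bC_0=\bS(0)\bS(0)^\top/\sigma^2$. On $\one^\perp$ this matrix has the law of $\bG_0\bG_0^\top/d$, where $\bG_0$ is a $p\times d$ standard Gaussian matrix. Put
\[
\bPsi_g=\frac{(\bC_0^{-1}+g\bPi)^{-1}}{\cI'(g)},\qquad \bXi_g=\bPsi_g-\bPi .
\]
The eigenvalues of $\bPsi_g$ are the numbers $\psi_i(g)$. Their average is $1$, and
\begin{equation}\label{psi}
\frac{d\log\psi_i}{d\cI}=\frac1p\sum_{j}\psi_j^2-\psi_i,\qquad \frac{\psi_1}{\psi_p}\le1+\frac1{gc_p}.
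\end{equation}
In particular $\psi_1$ is nonincreasing and $\psi_p$ is nondecreasing. We begin with the properties of the initialization that we need.

\begin{lemma}\label{init}
With probability tending to one, $\|\bW(0)\|+\|\bH(0)\|=O(\sigma)$,
\begin{equation}\label{spec}
c_1\le\frac92,\qquad c_p\ge\frac1{K^2\log K},\qquad \frac1p\sum_ic_i=1+\tO(K^{-1/2}),\qquad \frac1p\sum_i\log c_i\ge-2,
\end{equation}
and, for all $g\in[0,K^5]$ and all $i,k$,
\begin{equation}\label{deloc}
|(\bXi_g)_{ik}|\lesssim K^{-1/2},\qquad |(\bXi_g^2)_{ii}-(\bXi_g^2)_{kk}|\lesssim K^{-1/2},\qquad
\|(\bXi_g\odot\bXi_g)\bPi\|\lesssim K^{-1/4}.
\end{equation}
On this event $c_p/2\le\psi_i\le5$. If $d=K$, then $\frac1p\sum_i\log c_i\to-1$ in probability.
\end{lemma}
\begin{proof}
The singular values of an $l\times l'$ standard Gaussian matrix, $l\le l'$, lie within $\sqrt l+u$ of $\sqrt{l'}$ with probability at least $1-2e^{-u^2/2}$ \cite{ds}. This bounds the initial norms and $c_1$, and also $c_p$ if $d\ge4p$. If $d<4p$, we pass to a square submatrix of $\bG_0$, for which $\mathbb P(s_p\le u/\sqrt p)=O(u)$ \cite{edelman}. The trace estimate follows from Chebyshev's inequality.

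The determinant of $\bG_0\bG_0^\top$ is a product of independent variables $\chi^2_{d-j}$, $0\le j<p$ \cite{muirhead}. Since $\log\chi^2_l$ has mean $\log l+O(1/l)$ and variance $O(1/l)$, the difference between $\frac1p\sum_i\log c_i$ and $\frac1p\sum_{j<p}\log(1-j/d)$ tends to zero in probability. The latter quantity is at least $-1$, and tends to $-1$ if $d=K$. This proves \eqref{spec} and the last assertion. The bounds on $\psi_i$ follow by monotonicity.

Now condition on eigenvalues satisfying \eqref{spec}, and fix $g$. Then $\bXi_g$ is a traceless matrix of bounded norm conjugated by a Haar element of $SO(\one^\perp)$. It has mean zero, and its law is invariant under permutations of the classes. An $L$-Lipschitz function on $SO(p)$, for the Frobenius metric, deviates from its mean by more than $Lu$ with probability at most $2e^{-cpu^2}$, where $c>0$ is absolute \cite{meckes}. Take $u=K^{-1/2}\log K$. The entries of $\bXi_g$ and $\bXi_g^2$ are $O(1)$-Lipschitz. Hence $|(\bXi_g)_{ik}|\le u$ and the second bound in \eqref{deloc} hold outside an event of superpolynomially small probability.

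Let $B_{ik}=\min\{(\bXi_g)_{ik}^2,u^2\}$. Each entry of $\bB^2$ lies in $[0,Ku^4]$ and is $O(u^3\sqrt K)$-Lipschitz. With a failure probability of the same kind, it is therefore within $\tO(K^{-3/2})$ of its mean. The off-diagonal entries have a common mean $b_0$. Thus $\|\bB^2-b_0\one\one^\top\|\lesssim K^{-1/2}$ and $\|\bB\bPi\|^2=\|\bPi\bB^2\bPi\|\lesssim K^{-1/2}$. This is the third bound, since $\bB=\bXi_g\odot\bXi_g$ on our event. Finally, $g\mapsto\bXi_g$ is $O(1)$-Lipschitz by \eqref{psi}, so a union bound over a grid of spacing $K^{-2}$ covers $[0,K^5]$.
\end{proof}

We work on this event from now on. The next lemma applies to both models.

\begin{lemma}\label{reduce}
As long as $\|\bTh\|\le\log K$ and $\|\bb\|_\infty\le1$, we have $\|\bH_w\|_F\lesssim\sigma\sqrt K$, the equations \eqref{flow} hold up to errors of Frobenius norm $\tO(K^{-6})$, and
\begin{equation}\label{red}
\dot\bTh=(\widehat\bE-\lambda\bI)\bTh+\tO\bigl(K^{-4}(\|\bTh\|+\sigma)\bigr),\qquad
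\dot\bb=\sqrt n\,\bE\one-\beta\bb+\tO(K^{-4}).
\end{equation}
\end{lemma}
\begin{proof}
Two features of the same class follow the gradient of the same convex function, whose Hessian is $\tO(1)$. Their distance does not increase, under the flow or during a step. Hence $\|\bH_w\|_F\le\|\bH(0)\|_F\lesssim\sigma\sqrt K$, and $w:=\|\bW\|+\|\bH\|\lesssim\|\bTh\|+\sigma\sqrt K$.

We have $\|\bY-\bP\|\lesssim K$. During one step, $\bW$ and $\bH$ therefore move by $\tO(\eta'Kw)$, the bias moves by $\tO(\eta'K^{3/2})$, and $\bP$ moves by $\tO(\eta'K^2)$ in Frobenius norm. So the first two right-hand sides in \eqref{flow} change by $\tO(K^{-7}w)$, and the third by $\tO(K^{-13/2})$. This gives the second claim. Lastly, $\bW\bH=\bZ\bY+\bW\bH_w$ implies $\|\bY-\bP-\bE\bY\|_F\lesssim\sigma\sqrt K$. Substituting this in \eqref{flow} and using $\bY\bY^\top=n\bI$ yields \eqref{red}.
\end{proof}

In the rest of this section the loss is cross-entropy. Then $\one^\top(\bY-\bP)=\bm0$, so $\one^\top\bb=0$. The component $(\bI-\bPi)\bW$ starts at size $O(\sigma)$, decreases to zero, and does not affect $(\bPi\bW,\bH,\bb)$. We discard it and assume $\bW=\bPi\bW$. Put $\rho(t)=\sigma e^{(1-\lambda)t}$, and define $t_0=O(\log K)$ by $\rho(t_0)=K^{-2}$.

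\begin{lemma}\label{escape}
For $t\le t_0$ we have $\bS=(\rho/\sigma)\bS(0)+\tO(K^{-4}\rho)$, $\|\bD\|\lesssim\sigma+K^{-4}\rho$ and $\|\bb\|\lesssim K^{-4}$.
\end{lemma}
\begin{proof}
As long as $\|\bTh\|\le\rho\log K$ and $\|\bb\|\le1$, we have $\|\bZ\|\lesssim K^{-4}$. The softmax is $O(1/K)$-Lipschitz on $[-2,2]^K$, so $\bE\one=\one-K\softmax(\bb)+\tO(K^{-4})$. Since the softmax is the gradient of a convex function, $\langle\bb,\one-K\softmax(\bb)\rangle\le0$. Thus \eqref{red} gives $\|\bb\|\lesssim K^{-4}$, and then $\bE=\bPi+\tO(K^{-4})$. Duhamel's formula gives
$\bTh=e^{t(\widehat\bPi-\lambda\bI)}\bTh(0)+\tO(K^{-4}\rho)$.
This implies the claims, and shows that the two assumed bounds persist until $t_0$.
\end{proof}

We now separate the lengths of the rows of $\bS$ from their directions. Let $\phi(u)=K/(K+e^u)$ and
\begin{gather*}
\xi_k=\log X_{kk},\qquad \log x=\frac1K\sum_k\xi_k,\qquad q=\phi(x),\qquad \mu=\max_k|\xi_k-\log x|+\|\bb\|_\infty,\\
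\bT=\bPi\Diag(\bX)^{-1/2}\bPi,\qquad \bC=\bT\bX\bT .
\end{gather*}
We also write $\bD$ as a multiple of $\bS$ plus a remainder. With $\bV_\perp=\bI-\bV\bV^\top$, let $\bA=\bV^\top\widehat\bE\bV$, $\bB=\bV_\perp\widehat\bE\bV$ and $\bA'=\bV_\perp\widehat\bE\bV_\perp$. Define $\bR=\bR\bPi$ and $\bF$ by
\begin{equation}\label{ric}
\dot\bR=\bB+\bA'\bR-\bR\bA-\bR\bB^\top\bR,\qquad \bR(t_0)=\bm0,\qquad \bF=\bD-\bR\bS .
\end{equation}
Errors will be measured by
\[
\delta=\mu+\|\bR\|+K^{-1},\qquad \zeta=\delta^2+K^{-1};\qquad\text{note that }\ \delta K^{-1/2}\le\zeta .
\]
Let $[t_0,t_*)$ be the maximal interval on which these quantities are defined and
\begin{gather}
q\ge\lambda/2,\qquad \max_{t_0\le s\le t}x(s)\le2x(t),\qquad \delta\le K^{-2/5},\qquad \|\bF\|\le K^{-1}\sqrt x,\label{B1}\\
\|\bC\|\le7,\qquad s_p(\bC)\ge(K\log K)^{-2},\qquad \max_{i\ne k}|C_{ik}|\le K^{-1/5}.\label{B2}
\end{gather}
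By Lemma \ref{escape}, $2\sqrt nK^4\bX(t_0)=\bC_0+\bC'$ with $\|\bC'\|\lesssim K^{-4}$. We can write $\bC_0+\bC'=\bM\bC_0\bM^\top$ with
\[
\bM=\bC_0^{1/2}\bigl(\bPi+\bC_0^{-1/2}\bC'\bC_0^{-1/2}\bigr)^{1/2}\bC_0^{-1/2}=\bPi+\tO(K^{-1}).
\]
Using Lemma \ref{init} with $g=0$, we obtain at time $t_0$ that $x$ is of order $K^{-4}$ and
\begin{equation}\label{start}
\mu\lesssim K^{-1/2},\qquad \|\bF\|\lesssim K^{-4}\sqrt x,\qquad \bC=\bPhi_0\bC_0\bPhi_0^\top\quad\text{with }\ \bPhi_0=\bPi+\tO(K^{-1/2}).
\end{equation}
Hence $t_*>t_0$. On $[t_0,t_*)$ we have $x=O(\log K)$ and $\sqrt x\,\bT=\bPi+O(\mu)$, so
\begin{equation}\label{XC}
\bX=x(\bC+O(\mu)),\qquad s_i(\bX)=(1+O(\mu))\,x\,s_i(\bC),\qquad C_{kk}=1+O(\mu).
\end{equation}
In particular $\|\bS\|=O(\sqrt x)$ and $\|\bD\|=O(\delta\sqrt x)$, and Lemma \ref{reduce} applies.

Let $q_k=E_{kk}$. Let $\bGa$ have zero diagonal and off-diagonal entries $\chi(xC_{ik})$, where $\chi(u)=e^u-1-u$. The Schur test gives $\|\bGa\|\lesssim1$.

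\begin{lemma}\label{soft}
On $[t_0,t_*)$ we have $|q_k-q|\lesssim\mu+\zeta$ and
\begin{align}
q_k&=\phi(X_{kk}+b_k)+\tO(\zeta),\label{s1}\\
\bE&=q\bPi+\tO(\mu+\zeta),\label{s2}\\
(\bE\one)_i-(\bE\one)_k&=q_i-q_k-q(b_i-b_k)+\tO(\zeta),\label{s3}\\
\bA&=\bPi\Bigl(\diag(q_k)+\frac qK\bigl((1+x)\bI-x\bC-\bGa\bigr)\Bigr)\bPi+\tO(\delta^2).\label{s4}
\end{align}
\end{lemma}
\begin{proof}
Let $\bD_1,\bD_2$ be the two blocks of $\bD$. Then
\[
\bZ-\bX=(2n)^{-1/2}(\bS\bD_2^\top+\bD_1\bS^\top)+n^{-1/2}\bD_1\bD_2^\top=\tO(\delta).
\]
Since $\bV^\top\bD=\bm0$, all rows of $\bD_1+\bD_2$ are equal, so each has norm $\tO(\delta K^{-1/2})$. Hence $Z_{kk}=X_{kk}+\tO(\zeta)$. The off-diagonal logits $Z_{ik}+b_i$ are $\tO(K^{-1/5})$. Each full column of logits has sum zero and squared norm $\tO(K\zeta)$. Taylor expansion gives
\[
\Sigma_k:=\sum_{i\ne k}e^{Z_{ik}+b_i}=K(1+\tO(\zeta)).
\]
As $q_k=\phi(Z_{kk}+b_k-\log(\Sigma_k/K))$ and $|\phi'|\le1/4$, we obtain \eqref{s1} and the bound on $q_k-q$.

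Put $u_i=e^{b_i}=1+O(\mu)$ and $v_k=q_k/\Sigma_k=(q+\tO(\mu+\zeta))/K$. Let $\bOm$ have zero diagonal and off-diagonal entries $e^{Z_{ik}}-1$. Then, exactly,
\begin{equation}\label{exact}
\bE=\diag(q_k)-\bm u\bm v^\top+\diag(\bm u)(\bI-\bOm)\diag(\bm v).
\end{equation}
On $[-1,1]$ we have $|\chi(s)-\chi(s')|\le2(|s|+|s'|)|s-s'|$. Together with $\|\bZ-x\bC\|\lesssim\delta$, the Schur test and the Cauchy--Schwarz inequality, this gives
\[
\bOm=x(\bC-\bI)+\bGa+\tO(\delta).
\]
The last term of \eqref{exact} is therefore $\frac qK(\bI-\bOm)+\tO(\delta/K)=\tO(1/K)$, and \eqref{s2} follows. Since $\bA=\frac12\bPi(\bE+\bE^\top)\bPi$ and $\|\bPi\bm u\|\|\bPi\bm v\|\lesssim\delta^2$, we also get \eqref{s4}.

Finally, $\bX\one=\bm0$ gives $(\bOm\one)_i=(\bZ\one)_i+\tO(1)=\tO(\delta\sqrt K+1)$. With $\|\bm v-\frac qK\one\|\lesssim\delta K^{-1/2}$, this shows $((\bI-\bOm)\bm v)_i=\tO(\zeta)$. Hence $(\bE\one)_i=q_i-\one^\top\bm v-qb_i+\tO(\zeta)$, which proves \eqref{s3}.
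\end{proof}

The next proposition shows that the lengths and the bias settle quickly, while $\bC$ moves slowly. Put
\[
\kappa=qx/K,\qquad \bXi=\bC-\bPi,\qquad \nu=\|\bXi\|_F^2/K .
\]

\begin{proposition}\label{fast}
The following hold on $[t_0,t_*)$.
\begin{enumerate}
\item We have $x\le z+K^{-1/3}$, $\max_{t_0\le s\le t}x(s)\le\frac32x(t)$, $\delta\lesssim K^{-1/2}$ and $\|\bF\|\lesssim K^{-4}\sqrt x$. Thus \eqref{B1} holds with a margin.
\item If $t\ge(\log K)^2$, then $|x-z|\le K^{-1/3}$ and $\delta\lesssim K^{-1}$.
\item We have
\begin{equation}\label{Ceq}
\dot\bC=2\kappa\bigl((1+\nu)\bC-\bC^2\bigr)+\bQ\bC+\bC\bQ^\top,
\end{equation}
where $\bQ=\bPi\bQ\bPi$ satisfies
\begin{equation}\label{Q}
\bQ=\kappa\,\bPi\bigl(\Diag(\bXi^2)-\nu\bI\bigr)\bPi+\frac qK\bPi\bigl(\Diag(\bPi\bGa\bPi\bC)-\bGa\bigr)\bPi+\tO(\delta K^{-1/2}).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
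\emph{The equation for $\bX$.} By \eqref{red} and \eqref{ric}, up to errors $\tO(K^{-4}\sqrt x)$,
\[
\dot\bS=(\bA-\lambda\bI+\bB^\top\bR)\bS+\bB^\top\bF,\qquad \dot\bF=(\bA'-\lambda\bI-\bR\bB^\top)\bF .
\]
By \eqref{s2}, up to errors $\tO(\mu+\zeta)$, we have $\bA=q\bPi$, $\bB=\bm0$ and $\bA'\preceq\bm0$. Hence
\begin{equation}\label{RF}
\frac d{dt}\|\bR\|\le-\frac\lambda2\|\bR\|+\tO(\mu+\zeta),\qquad
\frac d{dt}\|\bF\|\le-\frac\lambda2\|\bF\|+\tO(K^{-4}\sqrt x).
\end{equation}
With \eqref{B1} and \eqref{start}, this gives $\|\bF\|\lesssim K^{-4}\sqrt x$. The pseudoinverse of $\bS$ satisfies $\bS^\top=\bS^+\bS\bS^\top$, and $\|\bS^+\|\lesssim K/\sqrt x$ by \eqref{B2}. In the equation for $\bX$, the additive errors in $\dot\bS$ therefore become multiplicative errors of size $\tO(K^{-3})$. Writing $\bLa=\diag(q_k-\lambda)$ and using \eqref{s4}, we get $\dot\bX=\bM\bX+\bX\bM^\top$, where $\bM=\bPi\bM\bPi$ and
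\begin{equation}\label{M}
\bM=\bPi\bLa\bPi+\frac qK\bPi\bigl((1+x)\bI-x\bC-\bGa\bigr)\bPi+\tO(\delta^2).
\end{equation}
Since $\bX\one=\bm0$, we have $(\bPi\bLa\bX)_{kk}=(q_k-\lambda)X_{kk}-\frac1K\sum_i(q_i-q)X_{ik}$. The last term is $\tO(x\delta K^{-1/2})$. Thus
\begin{equation}\label{xi}
\frac{\dot\xi_k}2=q_k-\lambda+\frac qK\bigl(1+x-x(\bC^2)_{kk}-(\bPi\bGa\bPi\bC)_{kk}\bigr)+\tO(\delta^2+\delta K^{-1/2}).
\end{equation}
In particular $\dot\xi_k=2(\phi(X_{kk}+b_k)-\lambda)+\tO(\zeta)$.

\emph{The common length.} Averaging over $k$ gives $\frac d{dt}\log x=2(\phi(x)-\lambda)+\tO(K^{-2/5})$. The function $\phi$ decreases, $\phi(z)=\lambda+O(1/K)$, and $-\phi'$ is bounded below by a positive constant on $[z-1,z+1]$. So whenever $|x-z|\ge K^{-1/3}$, the quantity $\log x$ moves toward $\log z$ at a speed at least a constant times $\min\{1,|x-z|\}$. Hence $x$ increases until it enters $[z-K^{-1/3},z+K^{-1/3}]$, never leaves this interval, and lies in it for all $t\ge t_1$, where $t_1=O(\log K)$. This proves the claims about $x$.

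\emph{Differences between classes.} Fix $i,k$, and put $u=\xi_i-\xi_k$ and $w=b_i-b_k$. By the mean value theorem,
\[
\phi(X_{ii}+b_i)-\phi(X_{kk}+b_k)=-\theta(\tilde xu+w),\qquad 0<\theta\le\tfrac14,\quad \tilde x=(1+O(\mu))x .
\]
Equations \eqref{red}, \eqref{s1}, \eqref{s3} and \eqref{xi} give
\[
\dot u=-2\theta(\tilde xu+w)+\tO(\zeta),\qquad
\dot w=-\sqrt n\,\theta(\tilde xu+w)-(\sqrt n\,q+\beta)w+\tO(\zeta).
\]
Consequently $L=\frac{1+\lambda}2|u|+n^{-1/2}|w|$ satisfies
\[
\dot L\le-\lambda\theta\tilde x|u|-(q-\lambda\theta)|w|+\tO(\zeta).
\]
Here $q-\lambda\theta\ge\lambda/4$, and for $t\ge t_1$ the product $\theta\tilde x$ is bounded below by a positive constant. The sequences $\xi_k-\log x$ and $b_k$ have mean zero, so their pairwise differences control $\mu$. Let $\bar\zeta$ be the supremum of $\zeta$ on $[t_0,t_*)$. Using \eqref{start} and then \eqref{RF}, we find a constant $c>0$ with
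\[
\delta(t)\lesssim K^{-1/2}e^{-c\max\{t-t_1,0\}}+\bar\zeta .
\]
Since $\bar\zeta\le2K^{-4/5}$, this gives $\delta\lesssim K^{-1/2}$. Therefore $\bar\zeta\lesssim K^{-1}$, and the same estimate completes the proof of parts 1 and 2.

\emph{The equation for $\bC$.} We have $\dot\bC=\bM'\bC+\bC\bM'^\top$ with $\bM'=(\dot\bT+\bT\bM)\bT^{-1}$. Put $\bT_0=\Diag(\bX)^{-1/2}$. Then $\dot\bT=-\bPi\bT_0\diag(\dot\xi_k/2)\bPi$ and
\[
\bT\bLa\bPi=\bPi\bT_0\bLa\bPi-\tfrac1K(\bPi\bT_0\one)(\bPi\bLa\one)^\top=\bPi\bT_0\bLa\bPi+\tO(\delta^2/\sqrt x).
\]
So the terms $q_k-\lambda$ in \eqref{M} and \eqref{xi} cancel. In the remaining terms we may replace $\sqrt x\,\bT$ by $\bPi$ and $\sqrt x\,\bT_0$ by $\bI$, at a cost $\tO(\delta/K)$. This leaves
\[
\bM'=\frac qK\bPi\bigl(x\Diag(\bC^2)-x\bC+\Diag(\bPi\bGa\bPi\bC)-\bGa\bigr)\bPi+\tO(\delta K^{-1/2}).
\]
By \eqref{XC}, $(\bC^2)_{kk}=1+(\bXi^2)_{kk}+O(\delta)$. Part 3 follows.
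\end{proof}

In the present time units, $\gamma$ is defined by $\cI(\gamma(t))=2\lambda zt/K$.

\begin{proposition}\label{slow}
We have $t_*=\infty$, and $s_i(\bC(t))=(1+O(K^{-2/9}))\,\psi_i(\gamma(t))$ for all $t\ge t_0$ and $i\le p$.
\end{proposition}
\begin{proof}
Let $t_2=2K/\lambda$. We first consider $t\le t_2$ with $t<t_*$. All integrals run from $t_0$ to $t$. Proposition \ref{fast} and \eqref{XC} give
\begin{equation}\label{clock}
\int2\kappa=\frac{2\lambda zt}K+\tO(K^{-1/3}),\qquad \int\delta\lesssim1,\qquad \frac1p\trace\bC=1+\tO(K^{-1/2}).
\end{equation}

\emph{Solving the equation.} Let $\dot\bPhi=\bQ\bPhi$ with $\bPhi(t_0)=\bPhi_0$, and put
\[
m=\exp\int2\kappa(1+\nu),\qquad g=\int2\kappa m,\qquad \bG=\int2\kappa m\,\bPhi^\top\bPhi .
\]
Equation \eqref{Ceq} says that $\frac d{dt}(m\bPhi^\top\bC^{-1}\bPhi)=2\kappa m\bPhi^\top\bPhi$. By \eqref{start},
\begin{equation}\label{solved}
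\bC=m\,\bPhi\,(\bC_0^{-1}+\bG)^{-1}\bPhi^\top .
\end{equation}
Define
\[
\omega=K^{-1/4}+\|\bPhi_0-\bPi\|_\diamond+\int\|\bQ\|_\diamond .
\]
Then $\omega(t_0)\lesssim K^{-1/4}$, and we argue as long as $\omega\le K^{-1/5}$. We have $\|\bPhi-\bPi\|_\diamond=O(\omega)$ and $\|\bG-g\bPi\|_\diamond=O(g\omega)$. Put $\bJ=m(\bC_0^{-1}+g\bPi)^{-1}=m\cI'(g)\bPsi_g$. The min-max principle applied to \eqref{solved} gives $s_i(\bC)=(1+O(\omega))s_i(\bJ)$. Taking traces, we get $m\cI'(g)=1+O(\omega)$. Since $\frac d{dt}\cI(g)=2\kappa m\cI'(g)$, it follows that
\begin{equation}\label{track}
s_i(\bC)=(1+O(\omega))\psi_i(g),\qquad \cI(g)=\frac{2\lambda zt}K+O(\omega\log K).
\end{equation}
As $\cI(g)\ge\log g-2$ and $2\lambda zt/K\le4z$, we have $g\le K^5$. So \eqref{deloc} applies.

The resolvent identity and $\|(\bC_0^{-1}+\bG)^{-1}\|\le2/g$ give $\|\bC-\bJ\|_\diamond=O(\omega)$. Hence $|\trace(\bC-\bJ)|=O(K^{3/4}\omega)$, which improves the estimate above to $m\cI'(g)=1+O(K^{-1/4}\omega)+\tO(K^{-1/2})$. Therefore $\bDe=\bC-\bPsi_g=\bXi-\bXi_g$ satisfies
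\begin{equation}\label{De}
\|\bDe\|_\diamond=O(\omega)+\tO(K^{-1/4})=O(K^{-1/5}).
\end{equation}

\emph{Bounding $\bQ$.} By \eqref{deloc} and \eqref{De}, every column of $\bXi_g$ has norm at most
\[
K^{-1/2}\|\bXi_g\|_F+\tO(K^{-1/4})\le\sqrt\nu+O(K^{-1/5}).
\]
Thus $|(\bXi^2-\bXi_g^2)_{kk}|\le(2\sqrt\nu+O(K^{-1/5}))\|\bDe\y_k\|$. The number $\nu$ is the average diagonal entry of $\bXi^2$. Using the second bound in \eqref{deloc} once more, we obtain
\begin{equation}\label{fb1}
\|\Diag(\bXi^2)-\nu\bI\|_\diamond\le4\sqrt\nu\,\|\bDe\|_\diamond+\tO(K^{-1/4}).
\end{equation}
For $i\ne k$ we have $C_{ik}=(\bXi_g)_{ik}+\Delta_{ik}-1/K$. Taylor expansion of $\chi$ gives
\[
\Bigl|\Gamma_{ik}-\frac{x^2}2(\bXi_g)_{ik}^2\Bigr|\lesssim K^{-3/2}+K^{-1/2}|\Delta_{ik}|+\Delta_{ik}^2 ,
\]
and for $i=k$ the left side is $\tO(1/K)$. The three matrices on the right have $\diamond$-norms at most $2K^{-1/2}$, $2K^{-1/4}\|\bDe\|_\diamond$ and $\|\bDe\|_\diamond^2$. Here we used the Frobenius norm for the second and the Schur test for the third. Moreover $\|\bXi_g\odot\bXi_g\|_F\lesssim1$. With the third bound in \eqref{deloc}, we conclude that
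\begin{equation}\label{fb2}
\|\bPi\bGa\bPi\|_\diamond\lesssim K^{-1/4}.
\end{equation}
Inserting \eqref{De}, \eqref{fb1} and \eqref{fb2} in \eqref{Q}, and recalling that $\delta\ge1/K$, we get
\begin{equation}\label{gron}
\dot\omega\le O(\kappa\sqrt\nu)\,\omega+\tO(\delta K^{-1/4}).
\end{equation}

\emph{Closing the estimate.} By \eqref{Ceq},
\[
\frac d{dt}\,\frac1p\log\det\bC=2\kappa\nu+2\kappa\Bigl(1-\frac1p\trace\bC\Bigr)+\frac2p\trace\bQ .
\]
The quantity $\frac1p\log\det\bC$ starts above $-3$ and never exceeds $\log7$. The last two terms have integral $o(1)$. Hence $\int\kappa\nu=O(1)$. Since $\int\kappa=O(\log K)$, the Cauchy--Schwarz inequality gives $\int\kappa\sqrt\nu=O(\sqrt{\log K})$. Gronwall's inequality applied to \eqref{gron} now yields
\[
\omega\le K^{-1/4+o(1)} .
\]
So $\omega$ never reaches $K^{-1/5}$. By \eqref{deloc}, \eqref{track} and the first bound in \eqref{De}, the conditions \eqref{B2} hold with a margin. The same is true of \eqref{B1}, so $t_*>t_2$ by continuity. By \eqref{psi}, $|d\log\psi_i/d\cI|\le5$. Thus \eqref{track} proves the asserted formula for $t\le t_2$, with relative error $K^{-1/4+o(1)}$.

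\emph{Later times.} For $t\ge t_2$ we have $\log(1+5\gamma)\ge\cI(\gamma)\ge4z$. So $\gamma\ge K^3$, and $\psi_i(\gamma)=1+\tO(1/K)$ by \eqref{psi}. Let $\ell=\log(s_1(\bC)/s_p(\bC))$, so that $\ell(t_2)\le K^{-1/4+o(1)}$. While $t<t_*$ and $\ell\le K^{-2/9}$, we have $\|\bXi\|=O(K^{-2/9})$ by \eqref{XC}, and $\|\bGa\|\lesssim K^{-4/9}$ by the Schur test. Then \eqref{Q} gives $\|\bQ\|\lesssim K^{-13/9}$. Evaluating \eqref{Ceq} on the extreme eigenvectors of $\bC$, we find
\[
\dot\ell\le-2\kappa\bigl(s_1(\bC)-s_p(\bC)\bigr)+4\|\bQ\|\le-\ell/K+\tO(K^{-13/9}).
\]
Hence $\ell$ stays below $\frac12K^{-2/9}$. Again \eqref{B1} and \eqref{B2} hold with a margin. So $t_*=\infty$, and $s_i(\bC)=1+O(K^{-2/9})$ for $t\ge t_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmce}]
The upper block of $\bTh=(\bV+\bR)\bS+\bF$ is $\bW$. By Proposition \ref{fast} and \eqref{B2}, $\|\bR\|\lesssim K^{-1/2}$ and $\|\bF\|\lesssim K^{-3}s_p(\bS)$. So \eqref{XC} and Proposition \ref{slow} give
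\begin{equation}\label{final}
s_i(\bW)^2=(1+O(K^{-2/9}))\sqrt n\,x\,\psi_i(\gamma),\qquad t\ge t_0 .
\end{equation}
Part 2 of Proposition \ref{fast} turns this into \eqref{formula}. Restoring the discarded component of size $O(\sigma)$ does not affect \eqref{formula}.

The trajectory stays in a bounded region on which the Hessian of $f^C$ is $\tO(1)$. By the descent lemma, or by energy dissipation for the flow, every limit point is a critical point. By \eqref{final}, its classifier has column space $\one^\perp$. Let $\bm L=(\bP-\bY)/N$ be the gradient of the loss with respect to the logits. Criticality gives $\bm L\bm L^\top\bW=\lW\lH\bW$. As observed in \cite{gushen}, $\one^\top\bm L=\bm0$. Hence $\|\bm L\|=\sqrt{\lW\lH}$. A critical point with $\|\bm L\|\le\sqrt{\lW\lH}$ is a global minimizer \cite[Lemma C.4]{zhu}, which proves the first assertion.

We turn to the collapse time. For $t\ge(\log K)^2$, \eqref{final} gives
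\begin{equation}\label{dist}
\frac{\|\bW\bW^\top-\bW^\star\bW^{\star\top}\|}{\|\bW^\star\|^2}=\max\{\psi_1(\gamma)-1,\,1-\psi_p(\gamma)\}+o(1).
\end{equation}
At earlier times the left side is at least $1-\psi_p(\gamma)-o(1)$, by Lemma \ref{escape}, \eqref{final} and $x\le z+K^{-1/3}$. Put $\tau=\cI(\gamma(T_\eps))$. In the original time units, $\tau=2z\lW T_\eps/K$.

If $\liminf d/K>1$, then $c_p$ is bounded away from zero with probability tending to one \cite{ds}. By \eqref{psi}, the right side of \eqref{dist} is below $\eps$ once $\gamma$ exceeds a constant. So $\tau=O(1)$, which is part 3.

Suppose next that $c_p\to0$, and take $g=y/c_p$ with $y>0$ fixed. By \eqref{spec}, the fraction of indices with $c_i\le\sqrt{c_p}$ is $O(1/\log(1/c_p))=o(1)$. For the other indices $gc_i\to\infty$ uniformly, and for all indices $gc_i\ge y$. Therefore $g\cI'(g)\to1$ and
\[
\psi_1(g)\to1,\qquad \psi_p(g)\to\frac y{1+y},\qquad \cI(g)=\log g+\frac1p\sum_i\log c_i+o(1).
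\]
Take $y$ slightly below and slightly above $(1-\eps)/\eps$. By \eqref{dist} and the monotonicity of $\psi_p$,
\begin{equation}\label{tau}
\tau=\log\frac{1-\eps}{\eps\,c_p}+\frac1p\sum_i\log c_i+o(1).
\end{equation}
If $c_p\to0$ in probability, then \eqref{tau} holds with an error tending to zero in probability.

Let $d=K=p+1$. The eigenvalues $l_i=Kc_i$ of $\bG_0\bG_0^\top$ then have density proportional to $e^{-\sum_il_i/2}\prod_{i<j}|l_i-l_j|$ on the positive orthant \cite{muirhead}. Shifting all variables gives the classical identity $\mathbb P(l_p>u)=e^{-pu/2}$. Thus $\mathcal E=pKc_p/2$ is a standard exponential variable. By \eqref{tau} and Lemma \ref{init},
\[
\tau=\log\frac{(1-\eps)K^2}{2e\,\eps}-\log\mathcal E+o(1)\quad\text{in probability.}
\]
Since $\mathbb P(-\log\mathcal E\le s)=\exp(-e^{-s})$ and $z/\log K\to1$, part 1 follows.

For part 2, let $j=d-p=K^{\alpha+o(1)}$. By \cite{rv}, there are absolute constants $c,C>0$ with
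\[
\mathbb P\bigl(s_p(\bG_0)\le u(\sqrt d-\sqrt{p-1})\bigr)\le(Cu)^{j+1}+e^{-cd}.
\]
On the other hand, $s_p(\bG_0)$ is at most the singular value $s_{d-j}$ of a $d\times d$ standard Gaussian matrix containing $\bG_0$. That value is at most $Cj/\sqrt d$ with probability at least $1-Ce^{-cj^2}$ \cite{szarek}. Hence $c_p=K^{-2(1-\alpha)+o(1)}$ with probability tending to one, and \eqref{tau} gives part 2.
\end{proof}

\section{Proof of Theorem \ref{thmmse}}
We keep the time units and auxiliary variables introduced before Lemma \ref{init}, as well as $\rho$ and $t_0$. Now $\bE=\bI-\bZ-\bb\one^\top$, and we do not assume $\bW=\bPi\bW$.

We compare the trajectory with the exact solution of \eqref{flow}, marked by bars, that starts from $\bar\bW=\bar\bU=\bS(0)/\sqrt2$, $\bar\bH_w=\bm0$ and $\bar\bb=\bm0$. As in \cite{mixon}, substitution shows that the relations $\bar\bW=\bar\bU=\bPi\bar\bW$ and $\bar\bH_w=\bm0$ persist, and that
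\[
\bar\bb=\frac{1-\vartheta}K\one,\qquad \bar\bE=\bPi-\bar\bX+\frac\vartheta K\one\one^\top,\qquad
\vartheta(t)=\frac{\lb+e^{-K\sqrt n(1+\lb)t}}{1+\lb}.
\]
The hypothesis on $\lb$ gives $0\le\vartheta\le\min\{1,\lambda+e^{-Kt}\}$. Moreover $\frac d{dt}\bar\bX=2(1-\lambda)\bar\bX-2\bar\bX^2$, so
\begin{equation}\label{logistic}
s_i(\bar\bX)=\frac{(1-\lambda)\rho^2c_i}{2\sqrt n(1-\lambda)+(\rho^2-\sigma^2)c_i}\le1-\lambda,\qquad \|\bar\bE\|\le1 .
\end{equation}
Let $r(t)$ be the Euclidean distance between $(\bW,\bH,\bb)$ and $(\bar\bW,\bar\bH,\bar\bb)$.

\begin{proposition}\label{compare}
We have $r(t)\lesssim K^{-5/4}$ as long as $\rho(t)\le K^{5/4}$.
\end{proposition}
\begin{proof}
Let $t\le t_0$. As long as $\|\bTh\|\le\rho\log K$ and $\|\bb\|_\infty\le1$, we have $\|\bZ\|\lesssim K^{-4}$, and \eqref{red} gives
\[
\frac d{dt}(\bb-\bar\bb)=-K\sqrt n(1+\lb)(\bb-\bar\bb)+\tO(K^{-7/2}).
\]
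So $\|\bb-\bar\bb\|\lesssim K^{-9/2}$ and $\bE=\bE_0+\tO(K^{-4})$, where $\bE_0=\bPi+\frac\vartheta K\one\one^\top$. The propagator of $\widehat{\bE_0}-\lambda\bI$ from time $s$ to time $t$ equals $e^{(1-\lambda)(t-s)}$ on the range of $\bV$. On the orthogonal complement it has norm $O(1)$, because $\vartheta\le\lambda+e^{-Kt}$. Duhamel's formula gives
\[
\bTh=(\rho/\sigma)\bV\bS(0)+O(\sigma)+\tO(K^{-4}\rho).
\]
Thus the assumed bounds persist until $t_0$. The same formula holds for $\bar\bTh$. Together with the bound on $\bH_w$ in Lemma \ref{reduce}, this shows $r\lesssim K^{-9/2}$ on $[0,t_0]$.

For $t\ge t_0$ we argue while $r\le1/K$. On the segment joining the two trajectories, $\|\bY-\bP\|/\sqrt n\le1+O(K^{-1/2})$ by \eqref{logistic}. The loss is convex in the logits, so the Hessian of $K\sqrt nf^M$ on this segment is at least $-(1-\lambda+O(K^{-1/2}))\bI$. By Lemma \ref{reduce},
\[
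\dot r\le\bigl(1-\lambda+O(K^{-1/2})\bigr)r+\tO(K^{-6}).
\]
Hence $r\lesssim K^{-5/2}\rho$ while $\rho\le K^{5/4}$. In particular $r$ does not reach $1/K$ in this period.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmse}]
By Proposition \ref{compare}, $\bW\bW^\top=\sqrt n\,\bar\bX+o(1)$ while $\rho\le K^{5/4}$. Since $pKc_p/2$ is standard exponential, $c_p=K^{-2+o(1)}$ with probability tending to one. Fix $u\in(0,1/4)$. By \eqref{logistic}, $s_p(\bar\bX)=o(1)$ while $\rho\le K^{1-u}$, and $\bar\bX=(1-\lambda)\bPi+o(1)$ when $\rho=K^{1+u}$. The collapse time lies between these two times, which are $(a+1\mp u)(\log K)/(1-\lambda)$. Letting $u\to0$ and returning to the original time units proves the theorem.
\end{proof}

\end{document}
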